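\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\qed}{\hfill\rule{2mm}{3mm}\vspace{4mm}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\cF{\mathcal F}\def\cU{\mathcal U}\def\cL{\mathcal L}\def\cD{\mathcal D}
\def\ep{\varepsilon}\def\si{\sigma}\def\la{\lambda}

\title{Two sharp moment thresholds for volatility control under probability distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic maximum principle of Liang and Xiong assumes that the terminal state has a continuous distribution. We determine how far nondegenerate noise can replace this assumption. The model is scalar, with a concave terminal utility, a $C^1$ distortion and no running reward. The control $u\ge1$ is the volatility, and the rate of return has bounded derivatives. Let $\|u\|_n$ be the norm in $L^n(dt\otimes d\PP)$. The terminal distribution is continuous under Carleman's condition $\sum_n1/\|u\|_n=\infty$. An optimal control satisfies the maximum principle, with or without atoms, under the weaker condition $\sum_n\sqrt n/\|u\|_n=\infty$. Both tests are exact in this class of models: for every growth rate of the moments that makes one of the series converge, we construct a counterexample with deterministic coefficients and a unique optimal control. In terms of the integrability of $\exp(cu^a)$, the critical exponents are $a=1$ and $a=2/3$.

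\vspace{.4cm}\noindent
{\bf Key words:} probability distortion, stochastic maximum principle, volatility control, atoms, Carleman's condition

\vspace{.4cm}\noindent
{\bf AMS subject classifications}. Primary 93E20; Secondary 60G44, 91G80.
\end{abstract}

\section{Introduction}

In the cumulative prospect theory of Tversky and Kahneman \cite{TK}, a gain $X$ is valued by $\int_0^\infty w(\PP\{l(X)>z\})dz$, where $l$ is a utility function and $w$ is a probability distortion. Jin and Zhou \cite{JZ} solved the resulting portfolio problem in complete markets by working with quantile functions. For general controlled diffusions, Liang and Xiong \cite{LX} derived a stochastic maximum principle whose adjoint process ends at
\[
p_T=l'(\bar X_T)\,w'\big(1-F_{\bar X_T}(\bar X_T)\big).
\]
Here $\bar X_T$ is the optimal terminal state, and its distribution function $F_{\bar X_T}$ is assumed to be continuous.

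This is an assumption on the unknown optimum, so one would like to deduce it from the model, or to do without it. The obvious candidate is nondegeneracy of the noise. Indeed, Remark 2.5(ii) of \cite{LX} asserts that $X_T$ has a density whenever $\ln X$ has a bounded drift and a volatility bounded away from zero. The following problem is a typical case in which the volatility cannot vanish.

\begin{example}\label{exmarket}
\textbf{(Investment with a minimum exposure)} A market consists of a bond with interest rate $r_t$ and a stock with market price of risk $\theta_t$, both bounded and progressively measurable. A manager must keep the volatility $u_t$ of the fund above a fixed level, normalized to one. The wealth satisfies
\[
dX_t=X_t(r_t+\theta_tu_t)dt+X_tu_tdW_t,\qquad u_t\ge1,
\]
and the manager maximizes the distorted utility of $X_T$.
\end{example}

The laws of nondegenerate It\^o processes have been studied for a long time. Regularity of the coefficients gives a density, see for example Fournier and Printems \cite{FP}. Without it, the law can be singular even when the volatility lies between two positive constants, as Fabes and Kenig \cite{FK} showed. Thus the assertion quoted above is too strong. In that bounded case, however, there are no atoms (McNamara \cite{Mc}, Martini \cite{Ma}), and this is what the maximum principle asks for. Related small-ball estimates are due to Gurel-Gurevich, Peres and Zeitouni \cite{GPZ} and to Armstrong and Zeitouni \cite{AZ}.

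The work closest to our constructions is that of Alexander \cite{Al}. He showed that a random walk which may stand still for $(\ln n)^{2+\ep}$ consecutive steps can be brought to the origin at time $n$ with probability tending to one. His walk moves fast until it meets the target and slowly afterwards, and he discusses a converse only heuristically. The idea of moving slowly near the target and fast away from it is common to \cite{Mc,GPZ,Al}, and we use it too.

The controls in \cite{LX} are restricted by moments and need not be bounded. We therefore ask two questions. How fast may the moments of a nondegenerate volatility grow before atoms appear? How fast may they grow before the maximum principle becomes false? For a class of scalar problems with terminal reward which contains Example \ref{exmarket}, we answer both exactly, and the answers differ. Atoms are governed by the series $\sum_n1/\|u\|_n$, familiar from Carleman's work \cite{Ca} on the moment problem. The maximum principle is governed by $\sum_n\sqrt n/\|u\|_n$. To our knowledge, neither test was known.

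The factor $\sqrt n$ comes from optimality. An atom harms the maximum principle only when the distortion turns it into a kink of the linearized utility. At time $T-\tau$, an optimal state stays at a distance of order at least $\sqrt{\tau\ln(1/\tau)}$ from such a kink with high probability. Landing on the kink from that distance requires more volatility than landing on it from distance $\sqrt\tau$.

Section 2 describes the model and states the two theorems. Their positive parts are proved in Section 3, and the counterexamples are constructed in Section 4. Section 5 indicates what remains open.

\section{Problem Formulation and Main Results}

We take $T=1$. Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\cF_t\}$. For a process $u$, put
\[
\|u\|_n=\Big(\EE\int_0^1|u_t|^ndt\Big)^{1/n},\qquad n=1,2,\dots.
\]
This sequence is nondecreasing, and we agree that $1/\infty=0$. Let $\cU$ be the set of progressively measurable processes with values in $[1,\infty)$ and with $\|u\|_4<\infty$. The state equation and the objective are
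\begin{equation}\label{state}
dX_t=X_t\,\mu(t,u_t,\ln X_t)dt+X_tu_tdW_t,\qquad X_0=x_0>0,
\end{equation}
\begin{equation}\label{J}
J(u)=\int_0^\infty w(\PP\{l(X_1)>z\})dz=\int_0^\infty l'(x)w(\PP\{X_1>x\})dx .
\end{equation}
In the notation of \cite{LX}, we have $b(t,u,x)=x\mu(t,u,\ln x)$ and $\si(t,u,x)=ux$. The objective has no running terms, as in Example 4.1 there. We make the following assumptions.
\begin{itemize}
\item[(A.1)] $\mu(t,u,y)$ is progressively measurable, possibly random, and continuously differentiable in $(u,y)$. The functions $\mu(t,1,y)$, $\mu_u$ and $\mu_y$ are bounded.
\item[(A.2)] $l\in C[0,\infty)\cap C^1(0,\infty)$ is strictly increasing and concave, $l(0)=0$, and $l(x)\le C(1+x^\gamma)$ for some $\gamma\in(0,1)$.
\item[(A.3)] $w\in C^1[0,1]$ is strictly increasing, with $w(0)=0$ and $w(1)=1$.
\end{itemize}
Then $|\mu|\le Cu$, and $Y=\ln X$ is the unique solution of
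\[
dY_t=\big(\mu(t,u_t,Y_t)-\tfrac12u_t^2\big)dt+u_tdW_t,\qquad Y_0=\ln x_0 .
\]

\textbf{Problem.} Maximize $J$ over $\cU$.

Let $(\bar u,\bar X)$ be an optimal pair. With all coefficients evaluated along this pair, the adjoint equation of \cite{LX} is
\begin{equation}\label{adj}
dp_t=-(b_xp_t+\si_xq_t)dt+q_tdW_t,\qquad p_1=l'(\bar X_1)w'\big(1-F_{\bar X_1}(\bar X_1)\big).
\end{equation}
In terms of $N=p\bar X$ and $Q=(q+\bar up)\bar X$, it reads $dN_t=-\mu_yN_tdt+Q_tdW_t$. The variable $N_1$ is integrable, because $xl'(x)\le l(x)$. We always take the unique solution for which $N$ is of class (D), namely
\begin{equation}\label{N}
N_t=\EE\Big[N_1\exp\Big(\int_t^1\mu_y\,ds\Big)\Big|\cF_t\Big].
\end{equation}
Put
\[
H_t=p_tb_u+q_t\si_u=(\mu_u-\bar u_t)N_t+Q_t .
\]
Without running terms, the conclusion of \cite[Theorem 2.6]{LX} is $H=0$. At the boundary of the control set it must be read as an inequality. So by the \emph{maximum principle} we mean
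\begin{equation}\label{smp}
H_t=0\ \text{ if }\bar u_t>1,\qquad H_t\le0\ \text{ if }\bar u_t=1,\qquad\text{a.e. }t,\ \text{a.s.}
\end{equation}

\begin{definition}
A problem satisfying (A.1)--(A.3) is called regular if
\begin{enumerate}
\item[(1)] $\mu$ is deterministic, vanishes for $|y|\ge1$, and has bounded continuous derivatives in $(u,y)$ up to order two;
\item[(2)] $l$ is bounded, strictly concave and smooth on $(0,\infty)$, with $l'(0+)=\infty$;
\item[(3)] $w\in C^\infty[0,1]$ and $w'>0$.
\end{enumerate}
\end{definition}
The data $b,\si,l,w$ of a regular problem satisfy the hypotheses (H.1)--(H.3) of \cite{LX}. In the two theorems below, $(M_n)$ is an arbitrary nondecreasing sequence in $[1,\infty)$.

\begin{theorem}\label{thmA}
(i) Let $dY_t=\beta_tdt+\si_tdW_t$ be an It\^o process with $|\si_t|\ge1$ and $|\beta_t|\le C\si_t^2$. If
\[
\sum_{n\ge1}\frac1{\|\si\|_n}=\infty,
\]
then $Y_1$ has no atom. In particular, under (A.1), $F_{X_1}$ is continuous for every control with $\sum_n1/\|u\|_n=\infty$.

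(ii) If $\sum_n1/M_n<\infty$, there is a process $\si\ge1$ with $\|\si\|_n=O(M_n)$ such that $\int_0^1\si_tdW_t$ has an atom. There is also a regular problem whose optimal control $\bar u$ is unique, satisfies $\|\bar u\|_n=O(M_n)$, and gives $\PP\{\bar X_1=1\}>0$.
\end{theorem}

\begin{theorem}\label{thmB}
(i) Assume (A.1)--(A.3). If $\bar u$ is optimal and
\[
\sum_{n\ge1}\frac{\sqrt n}{\|\bar u\|_n}=\infty,
\]
then (\ref{smp}) holds, whether or not $F_{\bar X_1}$ is continuous.

(ii) If $\sum_n\sqrt n/M_n<\infty$, there is a regular problem whose optimal control $\bar u$ is unique, satisfies $\|\bar u\|_n=O(M_n)$, and violates the equality in (\ref{smp}). Here $\PP\{\bar X_1=1\}>0$, and the equality remains false if the value of $p_1$ on $\{\bar X_1=1\}$ is replaced by any other constant.
\end{theorem}

The last statement shows that no convention for the value of $F_{\bar X_1}$ at its jump repairs the principle.

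\begin{corollary}
Consider the problems satisfying (A.1)--(A.3), and their optimal controls such that $\EE\int_0^1\exp(c\bar u_t^a)dt<\infty$ for some $c>0$, where $a>0$ is fixed. All these controls have a continuous terminal distribution if and only if $a\ge1$. All of them satisfy (\ref{smp}) if and only if $a\ge2/3$.
\end{corollary}
\pf By the exponential series and Stirling's formula, the integrability condition is equivalent to $\|\bar u\|_n=O(n^{1/a})$. Apply the theorems with $M_n=n^{1/a}$.
\qed

\begin{remark}
If $Y$ is the martingale in Theorem \ref{thmA}(ii), then $X=e^Y$ satisfies both conditions of \cite[Remark 2.5(ii)]{LX}, and yet $X_1$ has an atom. The argument given there bounds a real factor inside the expectation of a complex random variable, which is not allowed.
\end{remark}

The following notation is used in all the proofs. We write $\tau=1-t$, $L=\ln(e/\tau)$ and $t_n=1-4^{-n}$. The letters $C,c$ denote positive constants which may change from line to line. Let
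\[
P_\tau f(y)=\EE f(y+W_\tau-\tau/2),\qquad \cD f=f_y-f_{yy},
\]
\[
\cL^uf=f_t+\mu(t,u,y)f_y-\tfrac12u^2\cD f .
\]
Thus $\cL^uf$ is the drift of $f(t,Y_t)$, and $\cD f\ge0$ means that $f$ is concave as a function of $x=e^y$. If $f(t,\cdot)=P_\tau f_0$, then
\begin{equation}\label{heat}
\cL^uf=\mu f_y-\tfrac12(u^2-1)\cD f .
\end{equation}

\section{Proof of the Main Results}

This section proves part (i) of both theorems. The first lemma is their common source. It shows that a process which ends at zero with positive probability must leave some mass near zero at every scale. The total mass is finite, and this forces a series to converge.

\begin{lemma}\label{escape}
Let $dY_t=\beta_tdt+\si_tdW_t$ with $|\si_t|\ge1$ and $|\beta_t|\le C\si_t^2$, and suppose that $\rho=\PP\{Y_1=0\}>0$. Then $\sum_n1/\|\si\|_n<\infty$. If in addition
\begin{equation}\label{far}
\PP\big\{|Y_{t_n}|\le\tfrac12\sqrt n\,2^{-n}\big\}\to0,
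\end{equation}
then $\sum_n\sqrt n/\|\si\|_n<\infty$.
\end{lemma}
\pf Let $s_n=1$ for the first assertion and $s_n=\sqrt n$ for the second. We may assume that all $m_n=\|\si\|_n$ are finite. Call $n$ a record if $m_n\le(5/4)^{n-j}m_j$ for all $j\le n$. If $j$ is the last record not exceeding $n$, then $m_n\ge(5/4)^{n-j}m_j$ and $s_n\le(1+n-j)s_j$. It is therefore enough to show that $s_n/m_n$ is summable over the records.

From now on $n$ is a large record. Put
\[
\theta_n=64m_n^24^{-n},\qquad r_n=4\sqrt{\theta_n/\rho}.
\]
Then $\theta_n=o(2^{-n})$, and $r_n\le(5/8)^{n-j}r_j$ for $j\le n$. By the inequalities of Jensen and Markov, the event $E_n=\{\int_{t_n}^1\si_t^2dt>\theta_n\}$ satisfies
\[
\PP(E_n)\le\PP\Big\{4^n\int_{t_n}^1|\si_t|^ndt>(8m_n)^n\Big\}\le2^{-n}.
\]
Let $Z$ be the process $Y_{t_n}+\int_{t_n}^t\si_sdW_s$, $t\in[t_n,1]$, stopped when its quadratic variation reaches $\theta_n$. We have $4^{-n}\le\langle Z\rangle_1\le\theta_n$, and $|Y_1-Z_1|\le C\theta_n\le r_n/2$ outside $E_n$.

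Let $B=\{|Y_{t_n}|\le r_n\}$. On $\{Y_1=0\}\setminus(B\cup E_n)$ we have $|Z_1-Z_{t_n}|\ge r_n/2$, which has probability at most $4\theta_n/r_n^2=\rho/4$. Hence $\PP(B)\ge\rho/2$.

Let $S=\inf\{t\ge t_n:|Z_t|\ge2r_n\}\wedge1$. We claim that
\begin{equation}\label{low}
\EE[|Z_S|;B]\ge cs_n2^{-n}.
\end{equation}
Given $\cF_{t_n}$, the process $Z$ is a time-changed Brownian motion run for a time at least $4^{-n}$. Whatever its starting point, this Brownian motion has modulus at least $2^{-n}$ at time $4^{-n}$ with probability at least $\PP\{|W_1|\ge1\}$. In that case $|Z_{S'}|\ge2^{-n}$, where $S'$ is the minimum of $S$ and the time at which $\langle Z\rangle=4^{-n}$. Since $|Z|$ is a submartingale on $B$, (\ref{low}) follows for $s_n=1$. For $s_n=\sqrt n$ it follows from (\ref{far}) and $\EE[|Z_S|;B]\ge\EE[|Y_{t_n}|;B]$.

On $B\cap\{S<1\}$ we have $|Z_S|=2r_n$, and Chebyshev's inequality gives $r_n\le|Z_1|\le3r_n$ with conditional probability at least $1/2$. On $B\cap\{S=1\}$ we have $|Z_S|=|Z_1|\le2r_n$. Consequently,
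\[
\EE[|Z_S|;B]\le4\EE[|Z_1|;|Z_1|\le3r_n]\le4\EE[|Y_1|;|Y_1|\le4r_n]+C\theta_n+12r_n2^{-n}.
\]
The last two terms are $o(2^{-n})$. Comparing with (\ref{low}) and dividing by $r_n$, we get
\[
\frac{s_n}{m_n}\le C\,\EE\Big[\frac{|Y_1|}{r_n};|Y_1|\le4r_n\Big].
\]
Summed over the records, the random variables on the right add up to at most $4\sum_{j\ge0}(5/8)^j$. The result follows.
\qed

\noindent\textbf{Proof of Theorem \ref{thmA}(i):} Apply Lemma \ref{escape} to $Y-y$ for each real $y$.
\qed

In the rest of this section, (A.1)--(A.3) hold and $\bar u$ is optimal. For $\gamma'\in(\gamma,1)$, the quantity $\gamma'\mu-\frac12\gamma'(1-\gamma')u^2$ is bounded above. So $e^{-Ct}X_t^{\gamma'}$ is a supermartingale, with $C$ independent of the control, and
\begin{equation}\label{ui}
\sup\big\{\EE\, l(X_S)^{\gamma'/\gamma}:\ u\in\cU,\ S\le1\text{ a stopping time}\big\}<\infty .
\end{equation}
Define
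\[
\psi(x)=\int_0^xl'(z)w'(\PP\{\bar X_1>z\})dz ,
\]
so that $0\le\psi\le Cl$. This is the local utility function of rank-dependent theory, see Chew, Karni and Safra \cite{CKS}. The next lemma combines it with the usual concavification argument.

\begin{lemma}\label{lin}
The control $\bar u$ maximizes $\EE\psi(X_1)$ over $\cU$, and $\psi$ is concave.
\end{lemma}
\pf Fix $u\in\cU$ with state $X=e^Y$, and $\ep\in(0,1)$. For small $\delta>0$ choose $B_\delta\in\cF_\delta$ with probability $\ep$. Use the control $u$ on $(\delta,1]\times B_\delta$ and $\bar u$ elsewhere, and call the state $X^\delta$. Outside $B_\delta$ we have $X_1^\delta=\bar X_1$. On $B_\delta$, Gronwall's inequality gives $|\ln X_1^\delta-Y_1|\le C|\bar Y_\delta-Y_\delta|$, which tends to zero.

By Blumenthal's zero-one law, $\EE[\xi;B_\delta]\to\ep\EE\xi$ for every bounded $\cF_1$-measurable $\xi$. Hence the law of $X_1^\delta$ tends to the mixture of the laws of $\bar X_1$ and $X_1$ with weights $1-\ep$ and $\ep$. Fatou's lemma yields
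\[
\int_0^\infty l'(x)w\big((1-\ep)\PP\{\bar X_1>x\}+\ep\PP\{X_1>x\}\big)dx\le J(\bar u).
\]
Differentiating at $\ep=0$ by dominated convergence, we obtain $\EE\psi(X_1)\le\EE\psi(\bar X_1)$.

Next fix $0<a<a'$, and let $\Lambda$ be the affine function which agrees with $\psi$ at $a$ and $a'$. Let $O\subset(a,a')$ be an open interval whose endpoints are not atoms of $\bar X_1$. On $\{\bar X_{1-\delta}\in O\}$, change the control after time $1-\delta$ as follows. Use $u=\delta^{-3/4}$ until the state leaves $(a,a')$, and $u=1$ afterwards.

The accumulated drift before the exit is $O(\delta^{1/4})$, while $\delta u^2\to\infty$. So the exit takes place before time one with probability tending to one, and the conditional mean of the stopped state is $\bar X_{1-\delta}+o(1)$. The displacement after the exit tends to zero in probability. By (\ref{ui}) and the first assertion, letting $\delta\to0$ gives
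\[
\EE\big[(\Lambda-\psi)(\bar X_1);\bar X_1\in O\big]\le0 .
\]
Therefore $\psi\ge\Lambda$ at each point of $(a,a')$ in the support of $\bar X_1$.

Suppose that $\psi-\Lambda$ has a negative minimum on $[a,a']$, and let $x$ be the largest minimizer. Then $x$ is an interior point outside the support. Near $x$, the function $\psi'$ is a nonnegative multiple of $l'$, so $\psi-\Lambda$ is concave there. A concave function is constant near an interior minimum, which contradicts the choice of $x$. Hence $\psi\ge\Lambda$ on $[a,a']$.
\qed

We now show that the optimal state keeps away from the kinks of $\psi$. This is where the factor $\sqrt n$ arises.

\begin{lemma}\label{repel}
Suppose that all $\|\bar u\|_n$ are finite and that $\psi$ is not differentiable at $a>0$. Then $\bar Y-\ln a$ satisfies (\ref{far}).
\end{lemma}
\pf Let $\Psi(t,\cdot)=P_\tau(\psi\circ\exp)$, and put
\[
g(t,y)=(2\pi\tau)^{-1/2}e^{-z^2/2},\qquad z=(y-\ln a-\tau/2)/\sqrt\tau .
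\]
Since $\psi$ is concave and nondecreasing with $\psi(0)=0$, we have $0\le\Psi_y\le\Psi\le\psi(e^y)$. Moreover, $\cD(\psi\circ\exp)$ is a nonnegative measure with an atom at $\ln a$, so $\cD\Psi\ge cg$.

Let $u$ be a control with finite moments of all orders. It\^o's formula, (\ref{heat}) and localization, justified by (\ref{ui}), give
\[
\EE\psi(X_1)=\EE\Psi(t,Y_t)+\EE\int_t^1\mu\Psi_y\,ds-\frac12\EE\int_t^1(u_s^2-1)\cD\Psi\,ds .
\]
By H\"older's inequality and (\ref{ui}), the middle term is bounded in modulus by $C\|u\|_j\tau^{1-1/j}$ for a fixed large $j\ge4$. Apply the identity to $\bar u$, and to the control equal to $\bar u$ before $t$ and to $1$ after $t$. By Lemma \ref{lin} the first control does at least as well as the second. Since also $\EE\int_t^1\bar u_s^2ds\le\|\bar u\|_8^2\tau^{3/4}$, we find
\begin{equation}\label{occ}
\EE\int_t^1\big((\bar u_s^2-1)g(s,\bar Y_s)+\bar u_s^2\big)ds\le C\tau^{3/4}.
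\end{equation}

Formula (\ref{heat}) also applies to $g$. We have $|g_y|\le C/\tau$. Treating $z^2\le4L$ and $z^2>4L$ separately, we also have
\[
|\cD g|\le2(1+z^2)g/\tau\le C(Lg+1)/\tau .
\]
Thus $|\cL^ug|\le CL\tau^{-1}((u^2-1)g+u^2)$. Using (\ref{occ}) on each interval $[t_{j-1},t_j]$, we get
\[
\EE g(t_n,\bar Y_{t_n})\le C+C\sum_{j=1}^nj4^j4^{-3j/4}\le Cn2^{n/2}.
\]
If $|y-\ln a|\le\frac12\sqrt n\,2^{-n}$, then $g(t_n,y)\ge c2^ne^{-n/8}$. By Markov's inequality, the probability in (\ref{far}) is at most $Cne^{n/8}2^{-n/2}$, which tends to zero.
\qed

\noindent\textbf{Proof of Theorem \ref{thmB}(i):} The series diverges, so all $\|\bar u\|_n$ are finite. By Lemmas \ref{escape} and \ref{repel}, none of the countably many kinks of $\psi$ is an atom of $\bar X_1$. The right derivative of $\psi$ is $l'(x)w'(1-F_{\bar X_1}(x))$. Hence $\psi$ is almost surely differentiable at $\bar X_1$, and $N_1=\bar X_1\psi'(\bar X_1)$.

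Put $v^0=\mathbf 1_{\{H>0\}}-\min(1,\bar u-1)\mathbf 1_{\{H<0\}}$. Let $v$ equal $v^0$ until
\[
\Big|\int_0^tv^0_sdW_s\Big|+\int_0^t(\bar u_s+|H_s|)ds
\]
reaches a level $j$, and zero afterwards. Then $\bar u+\ep v\in\cU$ for $\ep\in(0,1]$. Let $Y^\ep$ be the logarithm of the corresponding state. By Gronwall's inequality, applied pathwise, the quotients $(Y^\ep-\bar Y)/\ep$ are bounded by a constant. They converge to the solution of
\[
dZ_t=\big(\mu_yZ_t+(\mu_u-\bar u_t)v_t\big)dt+v_tdW_t,\qquad Z_0=0 .
\]
The difference quotients of $\psi(e^{Y_1^\ep})$ are bounded by $C\psi(\bar X_1)$. Lemma \ref{lin} therefore gives $\EE[N_1Z_1]\le0$. The process $NZ$ is of class (D) and has drift $vH$, so $\EE\int_0^1v_tH_tdt\le0$. But $vH\ge0$. Letting $j\to\infty$, we obtain $v^0H=0$, which is (\ref{smp}).
\qed

\section{Counterexamples}

We give three examples, all based on one family of feedback controls. The first two prove Theorem \ref{thmA}(ii), and the third proves Theorem \ref{thmB}(ii). Fix $\nu\in\{0,\frac12\}$ and suppose that $\sum_nn^\nu/M_n<\infty$.

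We begin by regularizing the sequence. For $r\ge1$ let
\[
k(r)=\min_{n\ge1}M_n\max(1,r/n)^2 .
\]
Then $k$ is nondecreasing and $k(r)/r^2$ is nonincreasing. In particular, $k$ is locally Lipschitz and $1\le k(r)\le M_1r^2$. The minimum is attained at some $n\le2r$, and $n^2/M_n\le2\sum_{i\le n}i/M_i$. So $1/k(r)\le2r^{-2}\sum_{i\le2r}i/M_i$, whence
\begin{equation}\label{kint}
\int_1^\infty\frac{r^\nu}{k(r)}dr\le C\sum_i\frac{i^\nu}{M_i}<\infty .
\end{equation}
Since $k(2r)\le4k(r)$, it follows that $r^\nu/k(r)\to0$.

Define two functions of time by
\[
K=k(L),\qquad h=100L^\nu\sqrt\tau .
\]
Note that $K\le CL^2$. Every process with $1\le u\le K$ satisfies
\begin{equation}\label{mom}
\|u\|_n^n\le M_n^n\int_1^\infty\max(1,r/n)^{2n}e^{1-r}dr\le(CM_n)^n .
\end{equation}

Let $\tau_0>0$ be small, and in particular $4(4\tau_0)^{1/4}<1$. The constants in our estimates will not depend on $\tau_0$. Take a smooth nondecreasing function $\eta$ with $\eta=0$ on $(-\infty,\frac12]$ and $\eta=1$ on $[1,\infty)$. For $j=1,2,4$, set
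\[
D_j=\{(t,y):0<\tau\le j\tau_0,\ h/j\le|y|\le j\tau^{1/4}\},
\]
\[
\chi_j(t,y)=\eta(j\tau_0/\tau)\,\eta(j|y|/h)\,\eta(j\tau^{1/4}/|y|),\qquad \chi_j(t,0)=0.
\]
For $j=1,2$, the function $\chi_j$ equals one on $D_j$ and vanishes outside $D_{2j}$. Our feedback is
\[
\phi(t,y)=1+(K-1)\chi_1(t,y).
\]
It equals $K$ on $D_1$ and $1$ outside $D_2$. Consider
\begin{equation}\label{trapsde}
dY_t=\beta(t,Y_t)dt+\phi(t,Y_t)dW_t,\qquad Y_0=0,
\end{equation}
where $|\beta|\le CK^2$, and $\beta$ is Lipschitz in $y$, uniformly for $t$ in compact subsets of $[0,1)$. There is a unique strong solution. It extends continuously to $t=1$, because $\int_0^1K^2dt<\infty$.

We shall use the support theorem \cite{SV} in the following form. A diffusion with bounded drift and a bounded, continuous, uniformly positive diffusion coefficient stays, with positive probability, in any given tube around a continuous path issued from its starting point. This applies to (\ref{trapsde}) on compact subintervals of $[0,1)$. In particular, the events
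\[
B_t^\pm=\{2h\le\pm Y_t\le3h\},\qquad 0<t<1,
\]
have positive probability.

\begin{lemma}\label{trap}
As $t\to1$, we have $\PP\{Y_1=0\,|\,\cF_t\}\to1$ uniformly on $B_t^+\cup B_t^-$. Hence $\PP\{Y_1=0\}>0$.
\end{lemma}
\pf Let $a$ be an even convex $C^2$ function with $a(z)=|z|$ for $|z|\ge1$. Put
\[
f(t,y)=\frac{a(z)}K-\frac{z^2}{2K^2},\qquad z=\frac y{\sqrt\tau}.
\]
In the region $|z|\le K$, the function $f$ is nonnegative and nonincreasing in $K$, and it equals $\frac12$ when $|z|=K$. Since $K$ is nondecreasing in $t$, the drift of $f(t,Y_t)$ in this region is at most
\[
\frac1{2\tau}\Big[\frac{|z|}K+\phi^2\Big(\frac{a''(z)}K-\frac1{K^2}\Big)\Big]+\frac{CK}{\sqrt\tau}.
\]
For $t$ close to one we have $\tau\le\tau_0$ and $3h<K\sqrt\tau\le\tau^{1/4}$. If $|y|\ge h$, then $\phi=K$ and $a''=0$, so the bracket is nonpositive. If $|y|<h$, the bracket is at most $CL^\nu/K$, because $\phi=1$ wherever $a''\ne0$.

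By optional stopping, on $B_t^\pm$ the conditional probability of leaving the region during $[t,1)$ is at most
\[
C\Big(\frac{L^\nu}{k(L)}+\int_L^\infty\frac{r^\nu}{k(r)}dr+\int_t^1\frac{K(s)}{\sqrt{1-s}}ds\Big).
\]
This tends to zero by (\ref{kint}). A path which stays in the region ends at zero, since $K\sqrt\tau\to0$.
\qed

\begin{remark}
For $\nu=0$, the proof loses probability $O(1/K)$ per unit of $L$. This agrees with the theorem of \cite{Al} and with the numerical evidence of \cite{Mc} reported there. The lower bound stated in \cite[(1.11)]{AZ} corresponds to a larger order, about $K^{-1/2}$. We do not use that statement.
\end{remark}

\begin{example}\label{ex1}
\textbf{(A martingale with an atom)} Take $\nu=0$ and $\beta=0$ in (\ref{trapsde}), and let $\si_t=\phi(t,Y_t)\ge1$. By (\ref{mom}) and Lemma \ref{trap}, $\|\si\|_n=O(M_n)$ and $\int_0^1\si_tdW_t$ has an atom at zero.
\end{example}

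Next we construct a problem in which the feedback $\phi$ is optimal. Let $x_0=1$, and define $l$ by
\[
l(0)=0,\qquad l'(x)=\exp\Big(-\int_1^x\frac{R(z)}zdz\Big),\qquad R(x)=\frac{2(x-1)^{12}}{x^{12}+4}.
\]
Then $l'$ is of order $x^{-1/2}$ at zero and of order $x^{-2}$ at infinity. So $l$ is bounded and strictly concave, with $l'(0+)=\infty$. The function $\la(y)=l(e^y)$ has bounded derivatives of all orders, and $\la'(0)=1$. From $\cD\la=R(e^y)\la'$ we get
\begin{equation}\label{lam}
\cD\la\ge c\min(1,y^{12})e^{-|y|},\qquad|\partial_y^j\cD\la|\le C|y|^{12-j},\quad j=0,1,2 .
\end{equation}

Let $m$ range over the compact interval $[-\la(0),\sup\la-\la(0)]$, and put
\[
\la^m=\la+2\nu\min\big(\la,\la(0)+m\big),\qquad V^m(t,\cdot)=P_\tau\la^m,\qquad V=V^0 .
\]
For $\nu=0$ we have simply $\la^m=\la$. For $\nu=\frac12$ the function $\la^m$ has a kink, which is at zero when $m=0$. The minimum of $l$ and a constant is concave, so (\ref{lam}) gives
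\begin{equation}\label{Gam}
P_\tau\la'\le V_y^m\le C,\qquad\cD V^m\ge P_\tau\cD\la\ge\Gamma(t,y):=c\tau^6e^{-|y|}.
\end{equation}

Let $c_+=1$ and $c_-=1+2\nu$. For $(t,y)\in D_4$ with $\pm y>0$, and for $|m|\le\tau$, we have
\begin{equation}\label{tail}
\partial_m^i\partial_y^j\big(V_y^m-c_\pm P_\tau\la'\big)=O(\tau^{100}),\qquad i\le2,\ j\le3 .
\end{equation}
Indeed, the difference vanishes when $\nu=0$. When $\nu=\frac12$, it is, up to sign, the integral of $\la'$ against the Gaussian kernel over the half-line beyond the kink. The kink is at a point $O(\tau)$ which depends smoothly on $m$, and $|y|\ge25\sqrt{L\tau}$. So this half-line is at least $24\sqrt L$ standard deviations from the center of the kernel. This gives a factor $\tau^{288}$, and each derivative costs at most a factor $C/\tau$.

By (\ref{lam}) and (\ref{tail}), on $D_4$ we have
\begin{equation}\label{onD}
\begin{gathered}
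V_y=c_\pm+O(\tau^{1/4}),\qquad |V_{yy}|+|V_{yyy}|\le C,\\
\partial_y^j\cD V=O(\tau^{3-j/4}),\quad j=0,1,2 .
\end{gathered}
\end{equation}
Choose a smooth concave function $\iota$ such that $\iota(v)=v$ for $v\le1$ and $\iota$ is constant on $[2,\infty)$. Define the rate of return by
\begin{equation}\label{mu}
\mu(t,u,y)=\chi_2\,\frac{\cD V}{V_y}\Big(\frac{\phi^2-1}2+\phi\,\iota(u-\phi)\Big),
\end{equation}
with $\mu=0$ at $t=1$. Each $y$-derivative of a cutoff costs a factor $O(\tau^{-1/2})$. So (\ref{onD}) shows that $\mu=O(K^2\tau^3)$ and that its derivatives in $(u,y)$ up to order two are $O(K^3\tau^2)$, uniformly in $u\ge1$. Also, $\mu$ vanishes outside $D_4$. Thus $\mu$ and $l$ meet the requirements of a regular problem.

Write $v=u-\phi(t,y)$, so that $\frac12(u^2-1)=\frac12(\phi^2-1)+\phi v+\frac12v^2$. We have $\iota(v)\le v$, and where $\chi_2<1$ we have $\phi=1$ and $v\ge0$. Hence (\ref{heat}), (\ref{Gam}) and (\ref{mu}) give
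\begin{equation}\label{hjb}
\cL^uV\le-\tfrac12\Gamma v^2\quad\text{for all }u\ge1,\qquad\cL^\phi V=0 .
\end{equation}
Let $\bar Y$ solve (\ref{trapsde}) with $\beta=\mu(t,\phi,y)-\frac12\phi^2$, and put $\bar u_t=\phi(t,\bar Y_t)$ and $\bar X=e^{\bar Y}$. By (\ref{mom}) and Lemma \ref{trap},
\[
\|\bar u\|_n=O(M_n),\qquad\PP\{\bar X_1=1\}>0 .
\]
By pathwise uniqueness, $\bar u$ is the only control for which $v_t=u_t-\phi(t,Y_t)$ vanishes almost everywhere.

\begin{example}\label{ex2}
\textbf{(An optimal state with an atom)} Take $\nu=0$ and let $w$ be the identity. Since $V$ is bounded, It\^o's formula and (\ref{hjb}) give
\[
J(u)\le V(0,0)-\frac12\EE\int_0^1\Gamma(t,Y_t)v_t^2dt,\qquad J(\bar u)=V(0,0).
\]
Hence $\bar u$ is the unique optimal control.
\end{example}

Examples \ref{ex1} and \ref{ex2} prove Theorem \ref{thmA}(ii).

From now on $\nu=\frac12$. By (\ref{hjb}), the control $\bar u$ is optimal for the kinked utility $\la^0$. We want this kink to be produced by a smooth distortion. A distortion acts on ranks and does not fix the level of wealth at which the kink occurs. We must therefore compare all the positions $m$ of the kink, and for this we need a correction of first order in $m$. Let
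\[
\Xi(t,y)=\partial_mV^m(t,y)\big|_{m=0}=\PP\{y+W_\tau-\tau/2>0\}.
\]

\begin{lemma}\label{corr}
Let $\ep>0$. If $\tau_0$ is small enough, there is a bounded function $A$, of class $C^{1,2}$ for $t<1$ and tending to zero uniformly as $t\to1$, such that $\cL^\phi(\Xi+A)=0$ and
\[
\cL^u(V^m+mA)\le\ep m^2-\tfrac14\Gamma v^2\qquad\text{for all }m\text{ and all }u\ge1 .
\]
\end{lemma}
\pf By (\ref{heat}), the function $I=\cL^\phi\Xi$ vanishes outside $D_4$. By (\ref{tail}) and the equation $\Xi_t=\frac12\cD\Xi$, both $I$ and its local Lipschitz constant in $(t,y)$ are $O(\tau^{90})$. Define
\[
A(t,y)=\EE\Big[\int_t^1I(s,\bar Y_s)ds\,\Big|\,\bar Y_t=y\Big],\qquad\delta=\min(\tau,\tau_0).
\]
Since $\int_0^1K^2dt<\infty$, the increments of $\bar Y$ have bounded exponential moments. As $I=0$ for $|y|\ge1$, we get $|A|\le C\delta^{90}e^{-|y|}$. The coefficients of $\cL^\phi$ are locally Lipschitz and nondegenerate, so $A$ is a classical solution of $\cL^\phi A=-I$.

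Given $(t,y)$, rescale the cylinder
\[
[t,t+\delta^2]\times[y-\delta\phi(t,y),\,y+\delta\phi(t,y)]
\]
to unit size. We have $|\phi_y|\le CK\tau^{-1/2}$ and $|\phi_t|\le CK/\tau$, and $\phi=1$ for $\tau\ge2\tau_0$. Hence, for small $\tau_0$, the rescaled equation is uniformly parabolic with uniformly bounded and Lipschitz coefficients. For such equations, the interior Schauder estimate \cite{Fr} bounds the first two space derivatives by the supremum of the solution plus the Lipschitz norm of the right-hand side. Scaling back, we obtain
\[
|A_y|+|A_{yy}|\le C\delta^{80}e^{-|y|}.
\]
Moreover, $\phi\le C/\delta$ and
\begin{equation}\label{diff}
|\mu(t,u,y)-\mu(t,\phi,y)|+|u^2-\phi^2|\le C\phi\,(|v|+v^2).
\end{equation}
Writing $\mathcal E=|m|\delta^{70}e^{-|y|}(|v|+v^2)$, we conclude that
\begin{equation}\label{LA}
m\cL^uA\le-mI+C\mathcal E .
\end{equation}

We claim that
\begin{equation}\label{LV}
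\cL^uV^m\le mI-\tfrac12\Gamma v^2+C\delta^{1/2}m^2+C\mathcal E .
\end{equation}
There are three cases. In the last two, note that $\tau\le4\delta$ and $|y|\le1$.

(a) Outside $D_4$, we have $\mu=I=0$ and $\phi=1$. The claim follows from (\ref{heat}), (\ref{Gam}) and $u^2-1\ge(u-1)^2$.

(b) On $D_4$ with $|m|\le\tau$, Taylor's formula in $m$, (\ref{heat}) and (\ref{tail}) give
\[
\cL^\phi(V^m-V)=mI+O(\tau^{90}m^2).
\]
By (\ref{tail}) and (\ref{diff}), replacing $\phi$ by $u$ changes the left side by at most $C\mathcal E$. It remains to add (\ref{hjb}).

(c) On $D_4$ with $|m|>\tau$, we use $\mu=O(K^2\tau^3)$ and $v^2\le u^2-1+K^2$. By (\ref{heat}) and (\ref{Gam}),
\[
\cL^uV^m\le CK^2\tau^3-\tfrac12\Gamma v^2 .
\]
The claim follows, because $K^2\tau^3+|mI|\le C\tau^{1/2}m^2$.

Finally, $m$ is bounded, so $\mathcal E\le C\delta^{64}\Gamma(m^2+v^2)$. Add (\ref{LA}) and (\ref{LV}) and take $\tau_0$ small.
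\qed

The function $m\mapsto V^m(0,0)$ does not depend on $\tau_0$. It is concave on a compact interval, and it is smooth near $m=0$ with a negative second derivative there. So there is $\ep>0$ such that
\[
V^m(0,0)\le V(0,0)+m\,\Xi(0,0)-\ep m^2\qquad\text{for all }m .
\]
We fix $\tau_0$ according to Lemma \ref{corr} for this $\ep$, and set $\alpha_*=(\Xi+A)(0,0)$. It\^o's formula gives, for every $u\in\cU$ and every $m$,
\begin{equation}\label{ver}
\EE\la^m(Y_1)-\alpha_*m\le V(0,0)-\frac14\EE\int_0^1\Gamma(t,Y_t)v_t^2dt .
\end{equation}
By (\ref{hjb}), equality holds for $u=\bar u$ and $m=0$.

\begin{lemma}\label{rank}
Let $\alpha_0=\PP\{\bar X_1>1\}$ and $\alpha_1=\PP\{\bar X_1\ge1\}$. Then $\alpha_0<\alpha_*<\alpha_1$.
\end{lemma}
\pf The process $(\Xi+A)(t,\bar Y_t)$ is a bounded martingale. Its limit $\xi$ takes values in $[0,1]$ and has mean $\alpha_*$. It equals $1$ on $\{\bar Y_1>0\}$ and $0$ on $\{\bar Y_1<0\}$. As $t\to1$, the martingale tends to $1$ uniformly on $B_t^+$ and to $0$ uniformly on $B_t^-$, since $h/\sqrt\tau\to\infty$. By Lemma \ref{trap}, both
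\[
\alpha_*-\alpha_0=\EE[\xi;\bar Y_1=0]\qquad\text{and}\qquad\alpha_1-\alpha_*=\EE[1-\xi;\bar Y_1=0]
\]
are therefore positive.
\qed

\begin{example}\label{ex3}
\textbf{(Failure of the maximum principle)} Take $\nu=\frac12$, with $l$, $\mu$ and $\tau_0$ as above. Let $w=w_1/w_1(1)$, where
\[
w_1(\alpha)=\alpha+(\alpha-\alpha_*)\,\eta\Big(\frac{2(\alpha-\alpha_*)}{\alpha_1-\alpha_*}\Big),\qquad0\le\alpha\le1 .
\]
The function $w_1$ is smooth and $w_1'\ge1$, so this problem is regular.
\end{example}

\noindent\textbf{Proof of Theorem \ref{thmB}(ii):} We use Example \ref{ex3}. A positive factor in $w$ affects neither optimality nor (\ref{smp}), so we work with $w_1$ in place of $w$.

We first prove optimality. Let $w_0(\alpha)=\alpha+(\alpha-\alpha_*)^+$. Then $w_1\le w_0$, with equality outside $(\alpha_0,\alpha_1)$. For any control, the function $z\mapsto\PP\{l(X_1)>z\}$ is nonincreasing. As in the formula of Rockafellar and Uryasev \cite{RU}, this gives
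\begin{align*}
J(u)&\le\int_0^\infty w_0(\PP\{l(X_1)>z\})dz\\
&=\EE\la(Y_1)+\max_m\int_0^{\la(0)+m}\big(\PP\{l(X_1)>z\}-\alpha_*\big)dz\\
&=\max_m\big(\EE\la^m(Y_1)-\alpha_*m\big)-\alpha_*\la(0).
\end{align*}
For $\bar u$ the inequality is an equality, because $\PP\{l(\bar X_1)>z\}$ never lies in $(\alpha_0,\alpha_1)$. It now follows from (\ref{ver}) that $\bar u$ is the unique optimal control.

We turn to the adjoint equation. We have $w_1'=1=c_+$ on $[0,\alpha_0]$ and $w_1'=2=c_-$ on $[\alpha_1,1]$. Therefore
\[
N_1=c_\pm\la'(\bar Y_1)\ \text{ on }\{\pm\bar Y_1>0\},\qquad N_1=c_0\ \text{ on }\{\bar Y_1=0\}.
\]
Equation (\ref{adj}) prescribes $c_0=1$, but we allow any real $c_0$. Suppose that $H=0$ almost everywhere on $\{\bar u>1\}$. Consider only times so close to one that $K>1$. While $(t,\bar Y_t)$ is in the interior of $D_1$, we then have
\begin{equation}\label{linN}
dN_t=N_t\big(-\mu_ydt+(\bar u_t-\mu_u)dW_t\big).
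\end{equation}
In that region, by (\ref{hjb}), the function $(u,y)\mapsto\cL^uV(t,y)$ has an interior maximum at each point $(\phi(t,y),y)$. Its derivatives in $y$ and $u$ vanish there, that is,
\[
\cL^\phi V_y=-\mu_yV_y,\qquad\phi V_{yy}=(\phi-\mu_u)V_y .
\]
So the positive process $V_y(t,\bar Y_t)$ also solves (\ref{linN}). Hence the ratio $N_t/V_y(t,\bar Y_t)$ stays constant as long as the path stays in the interior of $D_1$.

Fix $t$ close to one, and let $\tau$ and $h$ denote their values at $t$. Let $S$ be the first time after $t$ at which $\bar Y=\frac12\tau^{1/4}$, with $S=1$ if there is none. Consider the event that $B_t^+$ occurs, that $S\le t+\tau/2$, and that $\bar Y>h$ on $[t,S]$. By the support theorem it has positive probability. On this event the path is in the interior of $D_1$ during $[t,S]$, so
\begin{equation}\label{ratio}
\frac{N_t}{V_y(t,\bar Y_t)}=\frac{N_S}{V_y(S,\bar Y_S)} .
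\end{equation}

We evaluate both sides, with errors which are uniform on the event as $t\to1$. By (\ref{onD}), both denominators are $c_++o(1)$. Since $N_1$ and $\mu_y$ are bounded, (\ref{N}) and Lemma \ref{trap} give $N_t=c_0+o(1)$. On the other hand,
\[
\EE\big[|\bar Y_1-\bar Y_S|\,\big|\,\cF_S\big]\le C\Big(\int_t^1K^2ds\Big)^{1/2}=o(\tau^{1/4}).
\]
So $0<\bar Y_1<\tau^{1/4}$ with conditional probability $1-o(1)$, and (\ref{N}) gives $N_S=c_++o(1)$. Letting $t\to1$ in (\ref{ratio}), we find $c_0=c_+=1$. The same argument on $B_t^-$ gives $c_0=c_-=2$, a contradiction.
\qed

\begin{remark}
In Examples \ref{ex2} and \ref{ex3}, $\int_0^1\bar u_t^2dt$ is bounded. So $\sup_t\bar X_t$ and $\sup_t\bar X_t^{-1}$ have moments of all orders. The optimal state thus satisfies the integrability conditions in Assumption 2.3 of \cite{LX}, and continuity is the only part of that assumption which it violates. Also, any solution of (\ref{adj}) with $\EE\sup_tp_t^2<\infty$ coincides with the one given by (\ref{N}).
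\end{remark}

\section{Concluding Remarks}

Within the class (A.1)--(A.3), nondegenerate noise guarantees the continuity assumption of Liang and Xiong exactly up to Carleman's condition. It guarantees their conclusion exactly up to the divergence of $\sum_n\sqrt n/\|\bar u\|_n$. Between the two thresholds an optimal state may have atoms, but the local utility $\psi$ is differentiable at each of them. Beyond the second threshold the principle can fail, even though the optimal control has finite moments of every order.

The sharpness concerns the class as a whole. In Example \ref{ex3} the rate of return depends on wealth, and the distortion is not inverse $S$-shaped. We do not know the threshold for the market of Example \ref{exmarket} with constant coefficients, or for a prescribed distortion. Running rewards and multidimensional states are not treated here.

\end{document}
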